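\documentclass[journal]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\off}{\mathrm{o}}
\newcommand{\dia}{\mathrm{d}}

\begin{document}

\title{Interference alignment for quantum communication over a bosonic interference channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
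\maketitle

\begin{abstract}
Interference alignment lets each of the $K$ users of a generic classical Gaussian interference channel keep half of its degrees of freedom, however large $K$ is. Qubits face a further obstacle, because whatever leaks to the other receivers, taken together, decoheres them. Finding nontrivial rates for qubit transmission was left open when the quantum interference channel was introduced.

We study $K$ optical modes that are mixed by a fixed passive interferometer $U$, with $N$ photons per mode and a common transmissivity $\tau$, in the limit $\Lambda=\min\{N,1/(1-\tau)\}\to\infty$. An isolated link would carry $\log\Lambda+O(1)$ qubits per use. We prove that for every $K\geq2$ and Haar-almost every $U$, all users can simultaneously send $(1/5-o(1))\log\Lambda$ qubits per use, with no cooperation or assistance, and that the sum rate is at most $(K/3)\log\Lambda+O(1)$. For $K\leq4$ and almost every $U$ we determine the degrees-of-freedom region exactly: it is given by $2d_i+d_j\leq1$ for $i\neq j$. For generic $U$ with $K\geq5$ the best constant between $1/5$ and $1/3$ remains open, and we prove that the class of codes used here does not reach $1/3$. The codes are superpositions of coherent states. The main construction uses five embeddings of a function field to make one interferometer act as five different ones whose interference cancels.
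\end{abstract}

\section{Introduction}

When many sender-receiver pairs share a medium, the obvious way to avoid interference is to take turns, and each of $K$ pairs then gets a fraction $1/K$ of the capacity that it would have alone. Cadambe and Jafar discovered that this is far from optimal~\cite{CJ08}. The senders can arrange for all unwanted signals to overlap at every receiver, so that at high signal-to-noise ratio each pair keeps one half of its interference-free capacity. Their scheme needs a channel that varies in time or frequency. Motahari \textit{et al}.\ proved the same for almost every constant channel, by replacing linear independence over the reals with independence over the rationals~\cite{MOMK14}; see also Refs.~\cite{EO09,WSV15}.

Fawzi, Hayden, Savov, Sen, and Wilde introduced the quantum interference channel and studied its ability to carry bits~\cite{FHSSW12}. Sen proved the Han-Kobayashi inner bound in that setting and later constructed the simultaneous decoder that they had conjectured~\cite{S11,S21}, and Ref.~\cite{GSW11} treats an optical model. Fawzi \textit{et al}.\ drew attention to unitary gates as the interference channels that have no noise other than interference. They also asked about sending \emph{qubits} over an interference channel, and reported that decoupling methods had given them no nontrivial rates.

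The simplest physical gate with $K$ inputs and $K$ outputs shows the difficulty. A passive interferometer mixes the amplitudes of $K$ optical modes by a unitary matrix $U$. If the other senders' signals look thermal, as they do for the usual random codes, then user $i$ faces a thermal attenuator of transmissivity $\eta=|U_{ii}|^2$. Its quantum capacity is at most that of the pure-loss channel, $\max\{0,\log(\eta/(1-\eta))\}$, whatever the energy~\cite{WPG07}. For a Haar-random $U$ the mean of $\eta$ is $1/K$, so for large $K$ this rate is typically zero. The classical remedy of decoding the interfering messages is ruled out by no-cloning. Classical alignment does not suffice either. It keeps interference away from a message, but a qubit survives only if, in addition, the other $K-1$ outputs \emph{jointly} reveal nothing about it. Those outputs receive almost all of the light that carries the message.

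Earlier work shows that structured inputs can help. A helper who controls the second input of a gate can raise the quantum capacity from the first input~\cite{KMWY16}, and non-Gaussian helper states give a beam splitter positive capacity at arbitrarily small transmissivity~\cite{LPGH20}. The closest work to ours is that of Wang and Jiang~\cite{WJ25}, continued in Ref.~\cite{VLWJ26}. With ideal grid states of infinite energy, they transmit two finite-dimensional systems simultaneously through beam splitters of suitable rational transmissivity, and one infinite-dimensional system at irrational transmissivity. They also study finite-energy versions of these codes. Our two-user codes are relatives of theirs. Laurenza and Pirandola give upper bounds for quantum interference channels assisted by classical communication~\cite{LP17}. Culf and Albert prove that the quantum capacity of a Haar-random passive network grows linearly with the number of modes~\cite{CA26}, in a setting with one sender and one receiver who each control many modes. We know of no earlier result in which $K$ separate pairs each keep a fixed share of their quantum capacity.

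There is also a close classical relative. Xie and Ulukus combine alignment with structured jamming to show that the Gaussian interference channel with confidential messages has $2/3$ secure degrees of freedom for two users~\cite{XU14}, and $K(K-1)/(2K-1)$ for $K$ users~\cite{XU15}. Their messages are secret from each unintended receiver separately. For $K=2$ this is the kind of secrecy that qubits need, and we obtain the same value $2/3$. For $K\geq3$ it is not, and our outer bound lies strictly below their value.

\section{Summary of Results}

We consider an interferometer $U$ on $K\geq2$ modes that is fixed and known to all parties. Each sender has $N$ photons per use, and each mode suffers pure loss with transmissivity $\tau$. The case $\tau=1$ is a unitary gate. We put $\Lambda=\min\{N,1/(1-\tau)\}$, and we say that user $i$ has $d_i$ degrees of freedom if it sends $(d_i-o(1))\log\Lambda$ qubits per use as $\Lambda\to\infty$. An isolated link has one degree of freedom. We call $U$ \emph{generic} if its entries are algebraically independent over $\QQ$, which is true of Haar-almost every $U$. Our results are as follows:

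\begin{itemize}
\item Our main result is that for every $K$ and every generic $U$, all $K$ users can have $1/5$ of a degree of freedom at the same time (Theorem~\ref{thm:fifth}). The codes use no shared entanglement, feedback, or communication on the side.

\item Every code satisfies $2d_i+d_j\leq1$ whenever $i\neq j$ and $U_{ij}\neq0$ (Theorem~\ref{thm:outer}). For generic $U$, the sum of the degrees of freedom thus lies between $K/5$ and $K/3$.

\item For generic $U$ with $K\leq4$, these inequalities describe the degrees-of-freedom region exactly. The same holds for every beam splitter of irrational transmissivity (Theorem~\ref{thm:region}). For every $K$, there are fully connected interferometers with two eigenvalues for which the sum is exactly $K/3$ (Example~\ref{ex:two}).

\item For generic $U$ with $K\geq5$, the sums given by the class of alignments that we use are bounded away from $K/3$ (Theorem~\ref{thm:limit}). This is a statement about that class only.

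\item For $\tau=1$ and generic $U$ with $K\leq4$, entanglement between each sender and its own receiver raises the sum of the \emph{classical} degrees of freedom from at most $K/2$ to exactly $2K/3$ (Corollary~\ref{cor:EA}).
\end{itemize}

The inner bounds are asymptotic, and the size of $\Lambda$ that they require depends on $K$ and $U$.

After fixing notation and defining the task, we show in Section~\ref{sec:align} how a configuration of subspaces, which we call an alignment, gives a quantum code. Section~\ref{sec:BIC} constructs alignments, proves the outer bound, and compares the two. Section~\ref{sec:EA} treats entanglement-assisted classical communication, and Section~\ref{sec:outlook} lists open questions.

\section{Notation}

Logarithms are base two. We write $H(A)$, $H(A|B)$, and $I(A;B|C)$ for the von Neumann entropy, the conditional entropy, and the conditional mutual information. All of our systems are finite-dimensional or consist of finitely many modes with finite mean photon number, so all entropies are finite. We use data processing, strong subadditivity, and weak monotonicity, which is the inequality $H(A|B)+H(A|C)\geq0$.

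The coherent state with amplitude $\alpha\in\CC$ is $\ket{\alpha}$, and $|\langle\alpha|\beta\rangle|=e^{-|\alpha-\beta|^2/2}$. The thermal state $\theta_\nu$ with mean photon number $\nu$ has entropy $g(\nu)=(\nu+1)\log(\nu+1)-\nu\log\nu$, and
\begin{equation}
\log(1+\nu)\leq g(\nu)\leq\log(1+\nu)+\log e. \label{eq:g}
\end{equation}

For a square matrix $M$, we write $M_\dia$ and $M_\off$ for its diagonal and off-diagonal parts, $\adj M$ for its adjugate, and $\QQ(M)$ for the field generated by its entries. Throughout, $U$ is a $K\times K$ unitary matrix and
\[
G\equiv U^{-1}=U^\dagger .
\]
If $U$ is generic, then no nonzero polynomial with rational coefficients vanishes at its entries, and in particular all entries of $U$ and $G$ are nonzero. Lemma~\ref{lem:generic} in the appendix shows that almost every $U$ is generic.

\section{The Information Processing Task}

The interferometer is the unitary operator $\hat U$ on $K$ modes that acts on coherent states by
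\begin{equation}
\hat U\bigotimes_j\ket{\alpha_j}=\bigotimes_i\Big|\sum_jU_{ij}\alpha_j\Big\rangle . \label{eq:gate}
\end{equation}
One use of the \emph{bosonic interference channel} applies a pure-loss channel of transmissivity $\tau\in(0,1]$ to each input mode $A_j$ and then applies $\hat U$, giving output modes $B_1,\ldots,B_K$. An $(n,Q_1,\ldots,Q_K,\epsilon)$ code with photon budget $N\geq1$ operates as follows.

\textbf{Encoding}. Sender~$i$ holds a system $M_i$ of finite dimension at least $2^{nQ_i}$, in a maximally entangled state $\Phi_i$ with a reference $R_i$. She applies a channel from $M_i$ to $n$ modes $A_i^n$. The total mean photon number of these modes must be at most $nN$.

\textbf{Transmission}. The modes pass through $n$ independent uses of the channel, and Receiver~$i$ obtains $B_i^n$.

\textbf{Decoding}. Receiver~$i$ applies a channel from $B_i^n$ to a copy $\hat M_i$ of $M_i$. The resulting state $\omega_i$ of $R_i\hat M_i$ must satisfy $\langle\Phi_i|\omega_i|\Phi_i\rangle\geq1-\epsilon$ for every $i$.

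A rate tuple is \emph{achievable} if such codes exist for every $\epsilon>0$ and all large $n$. Put
\[
\Lambda\equiv\min\{N,1/(1-\tau)\},
\]
with $\Lambda=N$ when $\tau=1$. For $\Lambda\geq2$, a single link without interference has quantum capacity $g(\tau N)-g((1-\tau)N)$~\cite{WQ18}, which is $\log\Lambda+O(1)$ by (\ref{eq:g}).

The \emph{degrees-of-freedom region} $\cD(U)$ is the set of nonnegative tuples $(d_1,\ldots,d_K)$ with the following property. For every $\delta>0$, the rates $Q_i=\max\{d_i-\delta,0\}\log\Lambda$ are achievable for all $N$ and $\tau$ for which $\Lambda$ is large enough. This region is closed, it is convex by time sharing, and it is preserved when coordinates are decreased.

\section{Interference Alignment for Quantum Information}
\label{sec:align}

\subsection{Alignments}

Suppose that the senders wish to deliver amplitudes $x=(x_1,\ldots,x_K)$. If they could cooperate, they would input $Gx$. Sender~$j$ would then have to add the terms $G_{ji}x_i$ with $i\neq j$, which she does not know. She can, however, prepare a superposition that is almost unchanged by every such shift, and then it makes almost no difference whether she adds them. The cost is that her superposition reaches every receiver, where it must not cover the message. The following definition records these two requirements.

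\begin{definition}
\label{def:align}
An \emph{alignment} for $U$ consists of finite-dimensional $\QQ$-subspaces $X_1,\ldots,X_K,V_1,\ldots,V_K$ of $\CC^m$, for some $m$, with the $X_i$ not all zero, such that
\begin{align}
G_{ji}X_i&\subseteq V_j&&\text{for all }i\neq j, \label{eq:A1}\\
X_i\cap W_i&=\{0\}&&\text{for all }i, \label{eq:A2}
\end{align}
where $W_i\equiv\sum_jU_{ij}V_j$. Its \emph{dimensions} are $k_i=\dim X_i$, and its \emph{width} is $w=\max_i(k_i+\dim W_i)$.
\end{definition}

Let $x_j\in X_j$ and $v_j\in V_j$, and put
\[
a_j=G_{jj}x_j+v_j,\qquad u_j(x)=\sum_{i\neq j}G_{ji}x_i\in V_j .
\]
Then $a=Gx+v-u(x)$, and so
\begin{equation}
Ua=x+U\big(v-u(x)\big). \label{eq:basic}
\end{equation}
The $i$th component of the last term lies in $W_i$. Put $Y_j\equiv G_{jj}X_j+V_j$. Setting all inputs but the $j$th to zero in (\ref{eq:basic}) gives
\begin{equation}
U_{ij}Y_j\subseteq W_i\ \ (i\neq j),\qquad U_{jj}a_j\in x_j+W_j. \label{eq:Y}
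\end{equation}
By (\ref{eq:A2}), the vector $a_j$ therefore determines $x_j$ and $v_j$. Since some entry in column $j$ of $U$ is nonzero, it also follows that
\begin{equation}
\dim Y_j=k_j+\dim V_j\leq w. \label{eq:dimY}
\end{equation}

\subsection{The Coding Theorem}

The proof below uses the rationally independent signal directions of Ref.~\cite{MOMK14} and layered constellations as in Refs.~\cite{EO09,WSV15}. The superposition over $V_j$ is a coherent form of the jamming signal of Ref.~\cite{XU14}, in the spirit of Devetak's passage from private codes to quantum codes~\cite{D05}. We also use the quantum coding theorem~\cite{L97,D05}: over a finite-dimensional memoryless channel, entanglement can be transmitted at every rate below the coherent information of a fixed input state.

\begin{theorem}[Alignment Coding]
\label{thm:coding}
If $U$ has an alignment with dimensions $k_1,\ldots,k_K$ and width $w$, then $(k_1/w,\ldots,k_K/w)\in\cD(U)$.
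\end{theorem}

\begin{proof}
We build a code for an ideal channel with perfectly distinguishable inputs, pack many uses of that channel into one use of the real one, and finish with an outer code.

\textbf{Codeword Selection}. Choose a basis of each $X_i$ and each $V_j$. After dividing the bases of the $V_j$ by a common denominator, we may assume that for $i\neq j$, multiplication by $G_{ji}$ takes each basis vector of $X_i$ to an integer combination of the basis vectors of $V_j$. The constants $c_0,c_1\geq1$ below depend only on $U$ and these bases.

Fix integers $t,L\geq2$. Let $\cX_i\subseteq X_i$ consist of the vectors with coordinates in $\{0,\ldots,L-1\}$, and let $\cV_j\subseteq V_j$ consist of those with coordinates in $\{0,\ldots,tL-1\}$. Write $\cX=\prod_i\cX_i$ and $\cV=\prod_j\cV_j$. For $x\in\cX$, the coordinates of $u(x)$ are integers of size $O(L)$. Hence
\begin{equation}
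|\cV\cap(\cV-u(x))|\geq(1-c_0/t)\,|\cV|. \label{eq:overlap}
\end{equation}
We take $t>6c_0$. The input and output alphabets are
\[
\cA_j=G_{jj}\cX_j+\cV_j,\qquad\cB_i=\sum_jU_{ij}\cA_j .
\]

\textbf{The Ideal Channel}. We write $|a)$ for the orthonormal basis vectors of a space $\ell^2(\cA)$, to distinguish them from coherent states. The ideal channel is the isometry $\mathsf U:|a)\mapsto|Ua)$ from $\bigotimes_j\ell^2(\cA_j)$ to $\bigotimes_i\ell^2(\cB_i)$. Sender~$j$ encodes a qudit of dimension $L^{k_j}$ by
\begin{equation}
|x_j)\mapsto|\cV_j|^{-1/2}\sum_{v_j\in\cV_j}|G_{jj}x_j+v_j). \label{eq:enc}
\end{equation}
This is an isometry because $a_j$ determines $x_j$ and $v_j$. By (\ref{eq:A2}) and (\ref{eq:basic}), each element of $\cB_i$ is uniquely of the form $x_i+y$ with $x_i\in\cX_i$ and $y\in W_i$. Receiver~$i$ applies the isometry
\begin{equation}
|x_i+y)\mapsto|x_i)\,|y) \label{eq:dec}
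\end{equation}
and outputs the first register. By (\ref{eq:basic}), the combined effect of all these isometries is $|x)\mapsto|x)\,|\Omega_x)$, where
\[
|\Omega_x)=|\cV|^{-1/2}\sum_{v\in\cV-u(x)}|Uv).
\]
Inequality (\ref{eq:overlap}) says that $(\Omega_0|\Omega_x)\geq1-c_0/t$. When all qudits are maximally entangled with references, the final state thus has inner product at least $1-c_0/t$ with the product of the maximally entangled states and $|\Omega_0)$. In particular, each user has entanglement fidelity at least $1-2c_0/t$.

\textbf{Packing Layers into One Mode}. Let $\cZ\subseteq\CC^m$ be the union of all the difference sets $\cA_j-\cA_j$ and $\cB_i-\cB_i$. Each of them consists of integer combinations, with coefficients of size at most $tL$, of a fixed finite subset of $Y_j$ or of $X_i+W_i$. These spaces have dimension at most $w$, so each such subset generates a free abelian group of rank at most $w$. Therefore
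\begin{equation}
2\leq|\cZ|\leq c_1(tL)^w. \label{eq:Z}
\end{equation}
Let $\mu>0$ be the least value of $\|z\|_\infty$ over the nonzero $z\in\cZ$.

For an integer $r$, choose a linear functional $\xi:(\CC^m)^r\to\CC$ whose $mr$ coefficients are independent and uniform in the unit disk. A nonzero $z\in\cZ^r$ has an entry of modulus at least $\mu$. Conditioning on the coefficients of all other entries shows that $\Pr\{|\xi(z)|<\rho\}\leq\rho^2/\mu^2$ for $\rho>0$. There are fewer than $|\cZ|^r$ such $z$, so some choice of $\xi$ has $|\xi(z)|\geq\mu|\cZ|^{-r/2}$ for all of them. Fix this choice and put
\[
\phi=r\mu^{-1}|\cZ|^{r/2}\,\xi .
\]
Then $\phi$ takes distinct elements of $\cA_j^r$ to points at distance at least $r$, and it does the same for $\cB_i^r$. Moreover,
\[
|\phi(a)|^2\leq N_r\equiv c_2\,r^4|\cZ|^r\qquad(a\in\cA_j^r),
\]
where $c_2$ does not depend on $r$.

Define linear maps $J_j$ on $\ell^2(\cA_j^r)$ and $J_i'$ on $\ell^2(\cB_i^r)$ by $|a)\mapsto\ket{\phi(a)}$. Since $\phi$ is complex linear, (\ref{eq:gate}) gives the exact identity
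\[
\hat U\bigotimes_jJ_j=\Big(\bigotimes_iJ'_i\Big)\mathsf U^{\otimes r}.
\]
For large $r$, Lemma~\ref{lem:coherent} provides isometries $\tilde J_j$ and $\tilde J'_i$ within $\zeta_r$ of these maps in operator norm, where $\zeta_r\to0$. It follows that
\begin{equation}
\Big\|\hat U\bigotimes_j\tilde J_j-\Big(\bigotimes_i\tilde J'_i\Big)\mathsf U^{\otimes r}\Big\|\leq2\big[(1+\zeta_r)^K-1\big]. \label{eq:simulate}
\end{equation}
By the same lemma, every state in the range of $\tilde J_j$ has mean photon number at most $3N_r$.

\textbf{Error Analysis}. Given a large $\Lambda$, let $r$ be the largest integer with $rN_r\leq\Lambda$. With $t$ and $L$ fixed, we have
\begin{equation}
r=(1-o(1))\frac{\log\Lambda}{\log|\cZ|}\qquad(\Lambda\to\infty). \label{eq:r}
\end{equation}
Sender~$j$ encodes $r$ qudits by (\ref{eq:enc}) and applies $\tilde J_j$. For $r\geq3$ this meets the photon budget, whatever the state of the qudits. Receiver~$i$ applies a channel that inverts $\tilde J'_i$ on its range, and then applies (\ref{eq:dec}) to each of the $r$ layers.

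Let $\Psi$ be the pure state of the references and the $K$ input modes when all qudits are maximally entangled with references, and let $\hat n$ be the total photon number. The loss channel has the Kraus operator $\tau^{\hat n/2}$, and
\[
\langle\Psi|\tau^{\hat n/2}|\Psi\rangle\geq1-(1-\tau)\langle\Psi|\hat n|\Psi\rangle\geq1-\frac{3K}{r}.
\]
So loss changes $\Psi$ by a trace distance that tends to zero. Together with (\ref{eq:simulate}), this shows that the distance between the decoded state and its counterpart for $r$ uses of the ideal channel tends to zero. For large $\Lambda$, each individual qudit therefore has entanglement fidelity at least $1-3c_0/t$.

\textbf{The Outer Code}. Suppose for the moment that each sender shares a random key with her own receiver, the keys being independent. In every channel use she applies an independent, uniformly random Weyl (generalized Pauli) operator to each of her $r$ qudits before encoding, and he undoes it after decoding. Averaged over her key, these qudits are maximally mixed and independent from one use to the next, whatever outer code she employs. Hence user $i$ sees a memoryless channel on $r$ qudits that does not depend on the other users' outer codes.

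Averaged over the key of user $i$, this channel applies a random Weyl error. The error on a given qudit is trivial with probability equal to that qudit's entanglement fidelity. By Fano's inequality and subadditivity, the entropy of the whole error is at most $r[1+(6c_0/t)k_i\log L]$. The coherent information of the maximally mixed input is $rk_i\log L$ minus this entropy, so it is at least
\[
r\big[(1-6c_0/t)\,k_i\log L-1\big].
\]
The quantum coding theorem gives each user an outer code at any smaller rate, with infidelity tending to zero. The sum of the $K$ infidelities tends to zero on average over the keys, and so it does for some fixed values of the keys. We fix those values, which removes the need for shared randomness.

By (\ref{eq:Z}) and (\ref{eq:r}), the region $\cD(U)$ contains the tuple whose entries are the positive parts of
\[
\frac{(1-6c_0/t)\,k_i\log L-1}{w\log(tL)+\log c_1}.
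\]
Letting $L\to\infty$ and then $t\to\infty$ proves the theorem.
\end{proof}

\subsection{Alignments over Larger Fields}

Let $\FF$ be a field, and let $\sigma_1,\ldots,\sigma_m:\FF\to\CC$ be field embeddings. They make $\CC^m$ into an $\FF$-vector space through
\begin{equation}
f\cdot(y_1,\ldots,y_m)=(\sigma_1(f)y_1,\ldots,\sigma_m(f)y_m), \label{eq:action}
\end{equation}
and multiplication by any complex number is an $\FF$-linear map. An \emph{alignment over $\FF$} is defined as in Definition~\ref{def:align}, with subspaces and dimensions taken over $\FF$. The simplest case is a subfield $\FF\subseteq\CC$ with $m=1$. The monomial construction of Cadambe and Jafar~\cite{CJ08} shows that such alignments are as good as rational ones.

\begin{corollary}
\label{cor:field}
If $U$ has an alignment over $\FF$ with dimensions $k_1,\ldots,k_K$ and width at most $w$, then $(k_1/w,\ldots,k_K/w)\in\cD(U)$.
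\end{corollary}

\begin{proof}
Choose $\FF$-bases of all the $X_i$, $V_j$, and $W_i$. Let $S\subseteq\FF$ consist of $1$ and the matrix entries of the maps $G_{ji}:X_i\to V_j$ for $i\neq j$ and $U_{ij}:V_j\to W_i$ for all $i,j$. Let $S_h$ be the $\QQ$-span of the products of $h$ elements of $S$, and put $p_h=\dim_\QQ S_h$. The sequence $p_h$ is nondecreasing and satisfies $1\leq p_h\leq(h+1)^{|S|}$. It cannot grow exponentially, so $\inf_hp_{h+2}/p_h=1$.

Let $X_i'\subseteq X_i$ consist of the vectors with coordinates in $S_h$, and let $V_j'\subseteq V_j$ consist of those with coordinates in $S_{h+1}$. These $\QQ$-spaces satisfy (\ref{eq:A1}). The vectors of $W'_i=\sum_jU_{ij}V'_j\subseteq W_i$ have coordinates in $S_{h+2}$, and (\ref{eq:A2}) is inherited. We obtain an alignment with dimensions $k_ip_h$ and width at most $wp_{h+2}$. The claim follows from Theorem~\ref{thm:coding} because $\cD(U)$ is closed.
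\end{proof}

\section{The Bosonic Interference Channel}
\label{sec:BIC}

\subsection{Inner Bounds}

Classical alignment takes $\FF$ to be the field generated by the cross gains, and relies on the direct gains lying outside this field. Here we must align with respect to the cross gains of both $U$ and $U^{-1}$. As Section~\ref{sec:limit} will show, for generic $U$ with $K\geq5$ these already determine $|U_{ii}|^2$. A construction for all $K$ therefore needs another idea.

\subsubsection{Any Number of Users}

In ergodic alignment~\cite{NGJV12}, the users of a fading channel wait for a pair of channel matrices whose interference terms cancel. We exhibit five matrices for which a cancellation occurs both among the matrices and among their inverses. Our channel does not vary, but it need not, because a generic $U$ is the image of each of the five under a suitable field embedding. A related substitution of one channel matrix for another, in the monomials that carry a signal, appears in the work of Shomorony and Avestimehr on two-hop networks~\cite{SA14}.

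\begin{theorem}[One Fifth for Every User]
\label{thm:fifth}
For every $K$ and every generic $U$, we have $(1/5,\ldots,1/5)\in\cD(U)$.
\end{theorem}

\begin{proof}
\textbf{The Five Matrices}. Let $T$ be a $K\times K$ matrix of indeterminates, let $\FF=\QQ(T)$, and put $P_\pm=(I\pm T)^{-1}$. Consider the following matrices $U^{(a)}$ and their inverses $G^{(a)}$:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c}
\hline\hline
a&U^{(a)}&G^{(a)}\\ \hline\hline
1&I+T&P_+\\
2&I-T&P_-\\
3&I+T^{-1}&I-P_+\\
4&I-T^{-1}&I-P_-\\
5&(T-T^{-1})/2&P_+-P_-\\ \hline\hline
\end{array}
\]
The last three inverses follow from $I-P_\pm=\pm TP_\pm$ and $P_+-P_-=2T(T^2-I)^{-1}$. For all $p,q\in\FF$, we have
\begin{equation}
pU^{(1)}+qU^{(2)}-pU^{(3)}-qU^{(4)}=2(p-q)U^{(5)}, \label{eq:five}
\end{equation}
since both sides equal $(p-q)(T-T^{-1})$.

\textbf{The Five Embeddings}. The matrix $U-I$ is invertible because $U$ is generic. Since $U$ is diagonalizable, $U^2+I$ has a square root $S$ that commutes with $U$. Define the complex matrices
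\begin{gather*}
T_1=U-I,\qquad T_2=I-U,\qquad T_3=(U-I)^{-1},\\
T_4=(I-U)^{-1},\qquad T_5=S+U.
\end{gather*}
They are all invertible, with $T_5^{-1}=S-U$. For each $a$, substituting $T_a$ for $T$ in $U^{(a)}$ gives $U$. Thus $\QQ(T_a)$ contains $\QQ(U)$, which has transcendence degree $K^2$, and so the $K^2$ entries of $T_a$ are algebraically independent. The substitution therefore defines a field embedding $\sigma_a:\FF\to\CC$. Applied entry by entry, it satisfies
\begin{equation}
\sigma_a(U^{(a)})=U,\qquad\sigma_a(G^{(a)})=G. \label{eq:conj}
\end{equation}

\textbf{The Alignment}. Give $\CC^5$ the action (\ref{eq:action}). Identify $\FF^5$ with its image under the injective $\FF$-linear map $(y_a)_a\mapsto(\sigma_a(y_a))_a$. By (\ref{eq:conj}), multiplication by the number $U_{ij}$ preserves $\FF^5$ and multiplies its $a$th coordinate by $U^{(a)}_{ij}$. In the same way, $G_{ji}$ multiplies the $a$th coordinate by $G^{(a)}_{ji}$. For all $i$ and $j$, take
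\begin{align*}
X_i&=\{(f,f,f,f,f):f\in\FF\},\\
V_j&=\{(p,q,-p,-q,p-q):p,q\in\FF\}.
\end{align*}
For $i\neq j$, the identity matrices in the last column of the table do not contribute to $G^{(a)}_{ji}$. So (\ref{eq:A1}) holds, with $p=f(P_+)_{ji}$ and $q=f(P_-)_{ji}$. The $(i,j)$ entry of (\ref{eq:five}) shows that every $y\in U_{ij}V_j$ satisfies
\[
y_1+y_2+y_3+y_4=2y_5,
\]
and hence so does every $y\in W_i$. No nonzero vector of $X_i$ satisfies this equation, which gives (\ref{eq:A2}). All of these spaces lie in $\FF^5$, so we have an alignment over $\FF$ with $k_i=1$ and width at most five. Corollary~\ref{cor:field} completes the proof.
\end{proof}

If only one user sends a message, the others can still help by sending their superpositions. This gives the remaining points that we need.

\begin{lemma}
\label{lem:single}
If $U$ is generic, then $\cD(U)$ contains $(1/2,0,\ldots,0)$ and its permutations.
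\end{lemma}

\begin{proof}
Let $\FF\subseteq\CC$ be generated by all entries of $U$ except $U_{11}$. Take $X_1=\FF\det U$ and $V_1=\{0\}$, and for $j\neq1$ take $X_j=\{0\}$ and $V_j=\FF$. The numbers $G_{j1}\det U=(\adj U)_{j1}$ do not involve the first row of $U$, so (\ref{eq:A1}) holds. Every $W_i$ lies in $\FF$. But $\det U\notin\FF$, because it is a polynomial of degree one in $U_{11}$ over $\FF$. So (\ref{eq:A2}) holds, the width is at most two, and Corollary~\ref{cor:field} applies.
\end{proof}

\subsubsection{Interferometers with Two Eigenvalues}

Width three is possible when the off-diagonal part of $U$ comes from an idempotent matrix.

\begin{lemma}
\label{lem:idem}
Let $\FF\subseteq\CC$ be a subfield, and let $s\in\CC$ be transcendental over $\FF$. Let $\Pi=\Pi^2$ be a matrix over $\FF$, let $\kappa$ be an invertible diagonal matrix over $\FF$, and let $\Delta$ be an invertible complex diagonal matrix. If
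\[
U=\Delta\big(\Pi+s\kappa(I-s\kappa)^{-1}\big),
\]
then $(1/3,\ldots,1/3)\in\cD(U)$.
\end{lemma}

\begin{proof}
Put $\Theta=I-s\kappa$, $\Pi^\perp=I-\Pi$, and $M=\Pi+\Pi^\perp\kappa$. Then
\begin{equation}
\Delta^{-1}U\Theta=\Pi+s\Pi^\perp\kappa=(\Pi+s\Pi^\perp)M, \label{eq:pencil}
\end{equation}
so $M$ is invertible. The matrix $C=M^{-1}\Pi^\perp$ has entries in $\FF$, and
\[
\Delta^{-1}U(\Theta C+sI)=s\Pi^\perp+s\Pi+s^2\kappa\Theta^{-1}=s\Theta^{-1}.
\]
Equivalently, $G\,(s\Delta\Theta^{-1})=\Theta C+sI$. The off-diagonal entries of this equation show that
\[
X_i=\FF\,\frac{s\,\Delta_{ii}}{1-s\kappa_{ii}},\qquad V_j=\FF\,(1-s\kappa_{jj})
\]
satisfy (\ref{eq:A1}). By (\ref{eq:pencil}), we have $W_i\subseteq\Delta_{ii}(\FF+\FF s)$. Since $s/(1-s\kappa_{ii})$ is not a polynomial in $s$, condition (\ref{eq:A2}) holds. The width is at most three, and Corollary~\ref{cor:field} applies.
\end{proof}

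\begin{example}
\label{ex:two}
Let $\Pi$ be an orthogonal projector on $\CC^K$, and let
\[
U=\Pi+e^{\mathrm i\vartheta}(I-\Pi).
\]
This is a many-mode relative of the partial swap studied in Ref.~\cite{FHSSW12}. For all but countably many $\vartheta$, the number $s=e^{\mathrm i\vartheta}$ is transcendental over $\QQ(\Pi)$, and Lemma~\ref{lem:idem} applies with $\kappa=I$ and $\Delta=(1-s)I$. If also all off-diagonal entries of $\Pi$ are nonzero, then Theorem~\ref{thm:outer} below shows that the largest sum of degrees of freedom is exactly $K/3$. The choice $\Pi_{ij}=1/K$ gives an interferometer that treats all users alike.
\end{example}

\subsubsection{At Most Four Users}

For small $K$, a generic interferometer also admits width three.

\begin{theorem}[One Third for Every User]
\label{thm:third}
Suppose that $K=2$ and $|U_{11}|^2$ is irrational, or that $K\in\{3,4\}$ and $U$ is generic. Then $\cD(U)$ contains $(1/3,\ldots,1/3)$, as well as $(1/2,0,\ldots,0)$ and its permutations.
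\end{theorem}

\begin{proof}
For $K\in\{3,4\}$, the second assertion is Lemma~\ref{lem:single}.

\textbf{Two Users}. The number $\beta=U_{12}G_{21}=U_{21}G_{12}=1-|U_{11}|^2$ is irrational, and all entries of $U$ and $G$ are nonzero. Choose $s\notin\QQ(U)$, and take $X_1=\QQ$, $X_2=\QQ s$, $V_1=G_{12}X_2$, and $V_2=G_{21}X_1$. Then
\[
W_1=\QQ\beta+\QQ\,U_{11}G_{12}s,\qquad W_2=\QQ\beta s+\QQ\,U_{22}G_{21}.
\]
Condition (\ref{eq:A2}) holds because $1$ and $s$ are linearly independent over $\QQ(U)$ and $\beta$ is irrational. The width is three. Replacing $X_2$ and $V_1$ by $\{0\}$ gives width two and the point $(1/2,0)$. The point $(0,1/2)$ is obtained in the same way.

\textbf{Three Users}. In this part $\{i,j,l\}=\{1,2,3\}$. Put $\alpha_{ji}=U_{ji}U_{lj}/U_{li}$, so that
\begin{equation}
(\adj U)_{ji}=-U_{ji}\,(U_{ll}-\alpha_{li}). \label{eq:adj}
\end{equation}
Genericity gives $\alpha_{ji}\neq\alpha_{jl}$. Choose $s$ transcendental over $\QQ(U)$. For each $j$, with the other indices ordered so that $i<l$, define
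\begin{align*}
\kappa_j&=\frac{(U_{jj}-\alpha_{ji})(s-l)}{(U_{jj}-\alpha_{jl})(s-i)},\\
q_j&=(s-l)-\kappa_j(s-i).
\end{align*}
Then $q_j\neq0$, and solving for $U_{jj}$ gives
\begin{equation}
U_{jj}=\big[\alpha_{ji}(s-l)-\alpha_{jl}\kappa_j(s-i)\big]/q_j. \label{eq:mobius}
\end{equation}
Let $\FF$ be generated by the six off-diagonal entries of $U$ and by $\kappa_1,\kappa_2,\kappa_3$. The field $\FF(s)=\QQ(U)(s)$ has transcendence degree ten. So these nine numbers and $s$ are algebraically independent, and we may treat the entries of $U$ as rational functions of $s$ over $\FF$.

By (\ref{eq:mobius}), the function $U_{jj}$ takes the distinct values $\alpha_{ji}$ at $s=i$ and $\alpha_{jl}$ at $s=l$. It therefore has exactly one pole, at the root $s_j$ of $q_j$. This root is a nonconstant rational function of $\kappa_j$, so it is transcendental over the field generated by the other eight generators of $\FF$. Take
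\[
y_i=\frac{q_jq_l\det U}{s-i},\qquad X_i=\FF y_i,\qquad V_j=\FF q_j .
\]
The polynomial $(U_{ll}-\alpha_{li})q_l$ has degree at most one and vanishes at $s=i$. By (\ref{eq:adj}) we get $G_{ji}y_i\in\FF q_j$, which is (\ref{eq:A1}). By (\ref{eq:mobius}), every $W_i$ lies in $\FF+\FF s$.

It remains to check that $y_i$ is not a polynomial. We can write $\det U$ as $U_{ii}(\adj U)_{ii}$ plus terms that are regular at $s_i$. The nonzero functions $(\adj U)_{ii}$, $q_j$, $q_l$, and $s-i$ do not involve $\kappa_i$, so they have neither a zero nor a pole at $s_i$. Hence $y_i$ has a pole there. This proves (\ref{eq:A2}), with width at most three, and Corollary~\ref{cor:field} applies.

\textbf{Four Users}. We show that $U$ has the form required by Lemma~\ref{lem:idem}. Let $\mathcal S\subseteq\CC^{12}$ be the set of all $(\Delta\Pi)_\off$, where $\Delta$ is an invertible diagonal matrix and $\Pi$ is idempotent. We first claim that $\mathcal S$ has nonempty interior. Put
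\[
\Pi_0=\frac I2+\frac{\mathrm i}{2\sqrt3}
\begin{pmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{pmatrix}.
\]
The displayed matrix is antisymmetric with square $-3I$, so $\Pi_0$ is an orthogonal projector of rank two. Let $e_j$ be the standard basis vectors. The Gram matrix of the four matrices $\Pi_0e_je_j^\dagger\Pi_0$ has entries $|(\Pi_0)_{ij}|^2$, which equal $1/4$ on the diagonal and $1/12$ elsewhere. It is invertible. Thus every operator on the two-dimensional range of $\Pi_0$ is of the form $\Pi_0D\Pi_0$ with $D$ diagonal. The same holds for $\Pi_0^\perp=I-\Pi_0$.

The commutators $[Z,\Pi_0]$ are exactly the matrices whose two diagonal blocks, with respect to $\Pi_0$ and $\Pi_0^\perp$, vanish. Therefore every $4\times4$ matrix is of the form
\[
D\Pi_0+D'\Pi_0^\perp+[Z,\Pi_0]
\]
with $D$ and $D'$ diagonal, and its off-diagonal part equals that of $(D-D')\Pi_0+[Z,\Pi_0]$. This says that the map $(\Delta,Z)\mapsto(\Delta e^Z\Pi_0e^{-Z})_\off$ has surjective derivative at $(I,0)$, which proves the claim.

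By Chevalley's theorem, $\mathcal S$ is a finite union of sets defined by polynomial equations and inequations with rational coefficients. Since it has nonempty interior, it contains every point with algebraically independent coordinates. In particular $U_\off=(\Delta\Pi)_\off$ for some $\Delta$ and $\Pi$. By the Nullstellensatz, their entries can be chosen in the algebraic closure $\FF_0\subseteq\CC$ of $\QQ(U_\off)$.

It follows that $U=\Delta(\Pi+\operatorname{diag}(t_1,\ldots,t_4))$, where the numbers $t_j=U_{jj}/\Delta_{jj}-\Pi_{jj}$ are algebraically independent over $\FF_0$. Put
\[
s=\frac{t_1}{1+t_1},\qquad\kappa_{jj}=\frac{t_j}{s(1+t_j)},
\]
so that $\kappa_{11}=1$ and $t_j=s\kappa_{jj}/(1-s\kappa_{jj})$. Counting transcendence degrees shows that $s$ is transcendental over $\FF=\FF_0(\kappa_{22},\kappa_{33},\kappa_{44})$. Lemma~\ref{lem:idem} now applies.
\end{proof}

\subsection{Outer Bound}

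The outer bound applies to all codes. Its plan is that of the classical converse of Xie and Ulukus~\cite{XU14}: a sender with a high rate has an input of high entropy, and this entropy is noise for the other receivers. We handle loss by splitting the lost light into two equal parts, as Takeoka, Guha, and Wilde do~\cite{TGW14}.

We need the conditional entropy power inequality of De Palma and Trevisan~\cite[Theorem~6]{DT18}. Let $A$ and $A'$ be $n$-mode systems of finite mean energy, let $S$ be a system of finite entropy, and suppose that $I(A;A'|S)=0$. If $B$ is the output of beam splitters that transmit a fraction $\eta\in[0,1]$ of $A$ and a fraction $1-\eta$ of $A'$, then
\begin{equation}
2^{H(B|S)/n}\geq\eta\,2^{H(A|S)/n}+(1-\eta)\,2^{H(A'|S)/n}. \label{eq:EPI}
\end{equation}

\begin{theorem}[Outer Bound]
\label{thm:outer}
Let $U$ be any unitary matrix, and let $i\neq j$ with $U_{ij}\neq0$. For all $N\geq1$ and $\tau\in(0,1]$, every achievable rate tuple satisfies
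\[
2Q_i+Q_j\leq\log\frac{2e\Lambda}{|U_{ij}|^2}.
\]
\end{theorem}

\begin{proof}
Consider a code of length $n$ and error $\epsilon$. We drop the superscript $n$ from the systems. Displacing the inputs changes none of the entropies below, and removing the mean amplitudes does not increase the photon numbers. So we may assume that every input mode has mean amplitude zero.

\textbf{Splitting the Loss}. We realize the loss on input $l$ in two steps. The first reflects a fraction $(1-\tau)/2$ of $A_l$ into $F_l$ and transmits $C_l$. The second reflects a fraction $\gamma=(1-\tau)/(1+\tau)$ of $C_l$ into $E_l$ and transmits $A_l'$. Then $A'_l$ carries a fraction $\tau$ of the input, and with suitable phases the state is symmetric under exchange of $E_l$ and $F_l$. The receivers' systems result from applying $\hat U$ to $A'_1\cdots A'_K$. Write $E=E_1\cdots E_K$.

\textbf{The Entropy at a Receiver}. Let $\tilde E_i$ be the $i$th output when $\hat U$ is applied to $E$, and let $\tilde C_i$ be the $i$th output when it is applied instead to $C_1\cdots C_K$. The second splitting step commutes with $\hat U$, as one checks on coherent states. So $B_i\tilde E_i$ has the state obtained by splitting $\tilde C_i$, and
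\[
H(B_i|E)\leq H(B_i|\tilde E_i)=H(\tilde C_i)-H(\tilde E_i).
\]
The inputs are independent with zero mean, so $\tilde C_i$ has mean photon number $\nu\leq N$ per mode. The relative entropy of its state to $\theta_\nu^{\otimes n}$ is $ng(\nu)-H(\tilde C_i)$, and that of the state of $\tilde E_i$ to $\theta_{\gamma\nu}^{\otimes n}$ is $ng(\gamma\nu)-H(\tilde E_i)$. The second is at most the first by data processing. With (\ref{eq:g}), this gives
\begin{equation}
H(B_i|E)\leq n\log\frac{e(1+\nu)}{1+\gamma\nu}\leq n\log(2e\Lambda). \label{eq:upper}
\end{equation}
The last step holds because $(1+\nu)/(1+\gamma\nu)$ is at most $1+N\leq2N$ and at most $1/\gamma\leq2/(1-\tau)$.

\textbf{The Noise from Another Sender}. Up to phases, $B_i$ is the output of beam splitters that transmit a fraction $|U_{ij}|^2$ of $A_j'$. Their other input $A''$ is a normalized combination of the $A'_l$ with $l\neq j$. The system $A'_jE_j$ is independent of $R_i$, $A''$, and the other $E_l$ taken together. Hence $I(A'_j;A''|ER_i)=0$ and $H(A'_j|ER_i)=H(A'_j|E_j)$. Keeping the first term of (\ref{eq:EPI}), we get
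\[
H(B_i|ER_i)\geq H(A_j'|E_j)+n\log|U_{ij}|^2 .
\]
(If $|U_{ij}|=1$, this is immediate.) Subtracting from (\ref{eq:upper}) gives
\begin{equation}
I(R_i;B_i|E)+H(A'_j|E_j)\leq n\log\frac{2e\Lambda}{|U_{ij}|^2}. \label{eq:key}
\end{equation}

\textbf{The Rates}. The fidelity condition implies $H(R_l\hat M_l)\leq1+2\epsilon\log\dim M_l$ for each $l$. Since $H(\hat M_l)\geq H(R_l)-H(R_l\hat M_l)$, for $\epsilon<1/4$ we obtain
\begin{equation}
-H(R_l|\hat M_l)\geq(1-4\epsilon)nQ_l-2. \label{eq:fano}
\end{equation}
For user $i$, we have
\begin{align*}
I(R_i;B_i|E)&=H(R_i|E)-H(R_i|B_iE)\\
&\geq-2H(R_i|B_i)\geq-2H(R_i|\hat M_i).
\end{align*}
The first inequality applies weak monotonicity to the first term and strong subadditivity to the second. The last is data processing. The system $\hat M_j$ is the output of a channel acting on $A_j'$, because the other inputs are independent of $R_jA_j'$. So the same argument gives the first line of
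\begin{align*}
-2H(R_j|\hat M_j)&\leq I(R_j;A'_j|E_j)\\
&=H(A'_j|E_j)-H(A'_j|E_jR_j)\\
&\leq H(A'_j|E_j)+H(A'_j|F_j)\\
&=2H(A'_j|E_j).
\end{align*}
The third line is weak monotonicity, and the fourth is the symmetry between $E_j$ and $F_j$. We insert these two bounds and (\ref{eq:fano}) into (\ref{eq:key}), divide by $n$, and let $n\to\infty$ and $\epsilon\to0$.
\end{proof}

\subsection{The Degrees-of-Freedom Region}

Let $\cP_K$ be the polytope of nonnegative tuples with
\[
2d_i+d_j\leq1\qquad\text{for all }i\neq j.
\]
Averaging these inequalities shows that the largest value of $\sum_id_i$ on $\cP_K$ is $K/3$.

\begin{theorem}[Degrees of Freedom]
\label{thm:region}
For every $K\geq2$ and every generic $U$,
\[
\tfrac35\,\cP_K\subseteq\cD(U)\subseteq\cP_K .
\]
If $U$ is generic and $K\leq4$, or if $K=2$ and $|U_{11}|^2$ is irrational, then $\cD(U)=\cP_K$.
\end{theorem}

\begin{proof}
In all of these cases the entries of $U$ are nonzero, so $\cD(U)\subseteq\cP_K$ by Theorem~\ref{thm:outer}. Conversely, let $d\in\cP_K$, and suppose that $d_1$ is its largest coordinate. If $d_1\leq1/3$, then $d$ is dominated by $(1/3,\ldots,1/3)$. Otherwise put $\lambda=3(1-2d_1)\in[0,1)$. The tuple
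\[
\lambda\,(1/3,\ldots,1/3)+(1-\lambda)(1/2,0,\ldots,0)
\]
has first coordinate $d_1$ and other coordinates $1-2d_1$, so it dominates $d$. The first inclusion now follows from Theorem~\ref{thm:fifth}, Lemma~\ref{lem:single}, and convexity. The equalities follow from Theorem~\ref{thm:third}, since a generic $U$ with $K=2$ has $|U_{11}|^2=U_{11}U_{22}/\det U\notin\QQ$.
\end{proof}

\subsection{A Limit on Alignment for Five or More Users}
\label{sec:limit}

The restriction to four users in Theorem~\ref{thm:third} cannot be removed by a better choice of subspaces. By the proof of Corollary~\ref{cor:field}, the next theorem also covers alignments over larger fields.

\begin{theorem}[Five or More Users]
\label{thm:limit}
Let $K\geq5$, and let $U$ be generic. Then the supremum of $\sum_ik_i/w$ over all alignments for $U$ is strictly less than $K/3$.
\end{theorem}

\begin{proof}
For $i\neq j$, relations (\ref{eq:A1}), (\ref{eq:Y}), and (\ref{eq:dimY}) give
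\begin{align}
w&\geq k_i+\dim W_i\geq k_i+\dim Y_j\nonumber\\
&=k_i+k_j+\dim V_j\geq2k_i+k_j. \label{eq:chain}
\end{align}
So the supremum is at most $K/3$. Suppose that $\sum_ik_i/w\to K/3$ along a sequence of alignments. Averaging (\ref{eq:chain}) over $i\neq j$ shows that every inequality in it is tight up to $o(w)$, and hence that $k_i=w/3+o(w)$.

For sequences of subspaces, write $X\approx X'$ if $\dim(X+X')-\dim(X\cap X')=o(w)$. This is an equivalence relation that respects sums, intersections, and multiplication by nonzero complex numbers. Tightness in (\ref{eq:chain}) means that
\begin{equation}
V_j\approx G_{ji}X_i,\qquad W_i\approx U_{ij}Y_j\qquad(i\neq j). \label{eq:tight}
\end{equation}

\textbf{The Stabilizer Field}. Let $\St(X)$ consist of zero and the complex numbers $c\neq0$ with $cX\approx X$. It is closed under products and inverses, and it is closed under sums because $(c+c')X\subseteq cX+c'X$. So it is a subfield of $\CC$. Put $\FF=\St(X_1)$.

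The bipartite graph with an edge for each pair $i\neq j$ is connected. By (\ref{eq:tight}), there are therefore nonzero numbers $x_i$ and $v_j$ with $X_i\approx x_iX_1$ and $V_j\approx v_jX_1$, and then $G_{ji}x_i/v_j\in\FF$ for $i\neq j$. In the same way, all the $Y_j$ and $W_i$ are equivalent to multiples of $Y_1$, and the rows and columns of $U_\off$ can be rescaled so that its entries lie in $\St(Y_1)=\St(W_1)$. By (\ref{eq:A2}) and (\ref{eq:Y}), we have $V_1=Y_1\cap U_{11}^{-1}W_1$. Hence $\St(Y_1)\subseteq\St(V_1)=\FF$. We conclude that there are invertible diagonal matrices for which
\begin{equation}
\Delta_1U_\off\Delta_2\quad\text{and}\quad\Delta_3G_\off\Delta_4 \label{eq:rescaled}
\end{equation}
have all their entries in $\FF$.

\textbf{Recovering a Direct Gain}. Consider the linear equation
\begin{equation}
U_\off\,a\,G_\off+b\,G_\off+U_\off\,c=f \label{eq:system}
\end{equation}
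in four unknown diagonal matrices. Since $UG=I$, one solution is
\begin{equation}
(a,b,c,f)=(I,\,U_\dia,\,G_\dia,\,I-U_\dia G_\dia). \label{eq:solution}
\end{equation}
We claim that all solutions are multiples of this one. Put $b'=b-U_\dia a$ and $c'=c-aG_\dia$. Equation (\ref{eq:system}) says that $UaG+b'G+Uc'$ is a diagonal matrix, which we call $-f'$. Multiplying on the right by $U$ gives
\begin{equation}
Ua+Uc'U+f'U=-b'. \label{eq:quadratic}
\end{equation}
The off-diagonal part of (\ref{eq:quadratic}) is a homogeneous linear system in $(a,c',f')$ whose coefficients are integer polynomials in the entries of $U$.

Replace $U$ in that system by the matrix with ones in positions $(i,i+1)$ and $(i,i+2)$, modulo $K$, and zeros elsewhere. Since $K\geq5$, the equation in position $(i,i+4)$ is off-diagonal and reads $c'_{i+2,i+2}=0$. Positions $(i,i+1)$ and $(i,i+2)$ then force $a=-f'$ to be a multiple of $I$. The solution space is thus one-dimensional for this matrix. A minor that is nonzero here is also nonzero at a generic $U$, so the solution space for $U$ has dimension at most one. It is therefore spanned by $(I,0,-I)$. Equation (\ref{eq:quadratic}) then gives $b'=0$, which proves the claim.

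Now replace $U_\off$ and $G_\off$ in (\ref{eq:system}) by the matrices (\ref{eq:rescaled}). The solutions become
\[
(\Delta_2^{-1}a\Delta_3^{-1},\ \Delta_1b\Delta_3^{-1},\ \Delta_2^{-1}c\Delta_4,\ \Delta_1f\Delta_4),
\]
and the ratio $b_{11}c_{11}/(a_{11}f_{11})$ is unchanged. The new system has coefficients in $\FF$, so its one-dimensional solution space is spanned by a vector over $\FF$. By (\ref{eq:solution}), it follows that $|U_{11}|^2/(1-|U_{11}|^2)\in\FF$. Hence $\FF$ contains the nonzero number
\[
\beta=1-|U_{11}|^2=\sum_{j\neq1}U_{1j}G_{j1}.
\]
Thus $\beta X_1\approx X_1$. But $\beta X_1\subseteq W_1$ by (\ref{eq:A1}), and so $\beta X_1\cap X_1=\{0\}$ by (\ref{eq:A2}). This forces $k_1=o(w)$, a contradiction.
\end{proof}

\section{The Connection to Entanglement-Assisted Classical Communication}
\label{sec:EA}

Ref.~\cite{FHSSW12} also proposes the study of classical communication when each sender shares entanglement with her own receiver. We take these shared states to be finite-dimensional and independent for different pairs. Messages are uniform and independent, the average error probability must vanish, and degrees of freedom are defined as before with rates $C_i$ in bits.

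\begin{corollary}
\label{cor:EA}
Let $\tau=1$. Suppose that $U$ is generic with $2\leq K\leq4$, or that $K=2$ and $|U_{11}|^2$ is irrational. Then the degrees-of-freedom region for entanglement-assisted classical communication is $2\cP_K$, with largest sum $2K/3$. Without assistance, the sum is at most $K/2$.
\end{corollary}

\begin{proof}
Apply superdense coding~\cite{BW92} to the codes of Theorem~\ref{thm:region}. Every encoder still receives a maximally mixed state, and each user's probability of success equals that user's entanglement fidelity. This achieves $2\cP_K$.

For the converse, observe that the proof of (\ref{eq:key}) uses only the photon budget and the independence of the pairs $R_lA_l$. Let $R_l$ now consist of a classical copy $M_l$ of the $l$th message and the receiver's share $S_l$ of the entangled state. These two are independent. Fano's inequality and data processing give
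\begin{align*}
nC_l-o(n)&\leq I(M_l;B_lS_l)=I(M_l;B_l|S_l)\\
&\leq I(R_l;B_l)\leq I(R_l;A_l)\leq2H(A_l).
\end{align*}
For $\tau=1$ the system $E$ is in the vacuum state, so (\ref{eq:key}) yields $C_i+C_j/2\leq\log N+O(1)$ for all $i\neq j$. Without assistance, $R_l$ is classical and $I(R_l;A_l)\leq H(A_l)$. Then $C_i+C_j\leq\log N+O(1)$, and averaging over pairs gives the bound $K/2$.
\end{proof}

\section{Outlook}
\label{sec:outlook}

We have shown that, at high energy and low loss, a generic interferometer lets every user keep at least one fifth of its interference-free quantum capacity, however many users there are. We have not found the best constant for generic $U$ with $K\geq5$. Theorem~\ref{thm:limit} suggests that it is below $1/3$, but its proof relies on subspaces, and an extension to all codes would seem to require sumset inequalities for the von Neumann entropy. We also do not know whether any alignment improves on $1/5$ in the limit of large $K$.

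Our inner bounds give no useful estimate of the energy and transmissivity that they need. The monomial construction and the packing of layers both converge slowly, and codes for a few photons per mode would need other methods. For two users, it is natural to ask for the capacity region to within a constant number of qubits.

Finally, the region is open for interferometers with special arithmetic, beginning with the balanced beam splitter. Classical degrees of freedom drop at rational gains once there are three users~\cite{EO09}. For qubits this may happen already with two, because a beam splitter with rational transmissivity strictly between zero and one has no alignment at all: $W_i$ always contains $(1-|U_{ii}|^2)X_i=X_i$.

\appendices

\section{Generic Interferometers}

\begin{lemma}
\label{lem:generic}
Haar-almost every unitary matrix is generic.
\end{lemma}

\begin{proof}
Let $p$ be a nonzero polynomial in $K^2$ variables. If $p$ vanished on all unitary matrices, then the entire function $Z\mapsto p(e^Z)$ would vanish on the skew-Hermitian matrices. These form a real subspace whose complex span is the whole matrix space, so the function would vanish identically. Then $p$ would vanish on a neighborhood of $I$, which is impossible. Thus $p$ is a nonzero real-analytic function on the connected unitary group, and its zero set has measure zero. There are only countably many $p$ with rational coefficients.
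\end{proof}

\section{Separated Coherent States}

Put $\zeta_r=\sum_{k\geq1}(2k+3)^2e^{-k^2r^2/2}$, which tends to zero as $r\to\infty$.

\begin{lemma}
\label{lem:coherent}
Let $\cA\subseteq\CC$ be a finite set whose points are at pairwise distance at least $r$, where $\zeta_r\leq1/2$. Let $J$ be the linear map $|\alpha)\mapsto\ket{\alpha}$ on $\ell^2(\cA)$. Then there is an isometry $\tilde J$ with $\|J-\tilde J\|\leq\zeta_r$ such that every state in its range has mean photon number at most $3\max_{\alpha\in\cA}|\alpha|^2$.
\end{lemma}

\begin{proof}
The open disks of radius $r/2$ about the points of $\cA$ are disjoint. Comparing areas shows that at most $(2k+3)^2$ points lie within distance $(k+1)r$ of a given one. So in each row of the Hermitian matrix $J^\dagger J-I$, the absolute values of the entries sum to at most $\zeta_r$. Hence $\|J^\dagger J-I\|\leq\zeta_r$. The isometry $\tilde J=J(J^\dagger J)^{-1/2}$ satisfies
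\[
\|J-\tilde J\|=\|(J^\dagger J)^{1/2}-I\|\leq\zeta_r .
\]
The annihilation operator $\hat a$ obeys $\hat aJ=JD$, where $D|\alpha)=\alpha|\alpha)$. Therefore
\[
\|\hat a\tilde J\|^2\leq\frac{1+\zeta_r}{1-\zeta_r}\,\|D\|^2\leq3\max_{\alpha\in\cA}|\alpha|^2 .\qedhere
\]
\end{proof}

\end{document}
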